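# Minimax estimation of nonlinear operators and structural equation models from sparsely observed functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional structural equation model, like many nonlinear methods for functional data, is built from covariance operators of a radial basis kernel on a function space. The existing theory assumes that each curve is fully observed or can be reconstructed. We determine how well these operators can be estimated from $n$ curves measured with error at random times. Suppose the curves have smoothness $s$, the kernel uses a Sobolev norm of order $r<s$, a typical curve is measured $m$ times, and the largest possible count is $M$. Up to a factor $n^{o(1)}$, the minimax rate is

$$n^{-1/2}+(nm)^{-(s-r)/(2s+1)}+(M!)^{-(s-r)/(2s)} .$$

The first two terms are the cost of estimating the mean function. Thus the entire law of a random function, in maximum mean discrepancy, can be estimated with the same exponent as its mean once $M$ exceeds a constant multiple of $\log n/\log\log n$. Below that order no polynomial rate is possible. A Poisson number of measurements with any fixed mean suffices, and no parametric model for the curves is needed. As an application, we recover the directed acyclic graph and the nonlinear mechanisms of a high-dimensional functional structural equation model from sparse, noisy curves.

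**KEYWORDS**

directed acyclic graph, hyperbolic cross, kernel mean embedding, minimax rate, phase transition, sparse functional data

## 1 | INTRODUCTION

Multivariate functional data are modelled as curves but recorded as finitely many noisy values. In neuroimaging there may be thousands of values per curve, and in a longitudinal cohort there may be three. In both settings one wants to know how the underlying processes influence each other, without assuming that the influence is linear. Lee and Li (2022) proposed a functional structural equation model (SEM) for this purpose. It maps each curve into a reproducing kernel Hilbert space (RKHS) and learns a directed acyclic graph (DAG) from the resulting covariance operators. Their algorithm accepts discrete measurements, but their theory concerns complete curves.

The usual bridge between the two is to smooth each curve first. For curves of smoothness $s$ with $m$ measurements each, this adds an error of order $m^{-s/(2s+1)}$ in $L^2$, which does not decrease with the number of subjects. For means and covariances one avoids this error by pooling the subjects. A radial basis kernel, however, depends on all values of a curve jointly, and it is not apparent what should be pooled.

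In this article, we show that pooling is possible and we find its limits. For the kernel embedding of the law of the curves, and for the associated covariance operators, Theorems 1 and 2 give the minimax rate

$$\delta_n=n^{-1/2}+(nm)^{-(s-r)/(2s+1)}+(M!)^{-(s-r)/(2s)} \tag{1}$$

up to a factor $n^{o(1)}$, uniformly from sparse to dense designs. Nonlinearity contributes only the last term. That term depends on the largest count $M$ rather than the typical count $m$, and it decays factorially. For Poisson counts it is absent. Theorem 3 then gives consistent recovery of the functional SEM from such data, with a number of functions that may grow almost exponentially in $n$.

Our work connects with three lines of research: discretely observed functional data, kernel methods on function spaces, and the estimation of smooth functionals.

Pooling for sparse curves was developed by Yao et al. (2005). Cai and Yuan (2011) showed that the first two terms of (1), with $r=0$, form the minimax rate for the mean function. Related transitions are known for covariance functions (Zhang & Wang, 2016) and functional linear regression (Yan & Yao, 2026). These targets are determined by first and second moments. Nonlinear procedures for sparse curves typically rely on Gaussian or independent principal component scores (Müller & Yao, 2008). A recent preprint (arXiv:2612.09269) studies a nonlinear latent covariance at fixed time points under replicated binary sampling. Zhu and Wang (2023) explain the difficulty of comparing entire laws from sparse data, and test pointwise marginal laws instead. Our results locate that difficulty in the upper bound on the counts.

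Kernels on function spaces support nonlinear dimension reduction (Li & Song, 2017), graphical models (Li & Solea, 2018), two-sample testing (Wynne & Duncan, 2022) and causal discovery (Lee & Li, 2022; Li & Tan, 2026). The guarantees in these papers concern complete or reconstructed curves. To our knowledge, no polynomial rate was available for these operators when the expected number of measurements is bounded.

Our estimator combines three known devices. The first is a Taylor expansion about a pilot estimate, with independent unbiased factors in each term (Ibragimov et al., 1986; Koltchinskii & Li, 2023). The second is truncation to a hyperbolic cross (Smolyak, 1963; Robins et al., 2008). The third is random truncation of a series (Beskos et al., 2006; Rhee & Glynn, 2015), where for us the number of measurements serves as the truncation level. What is new is an expansion within each subject, to an order that grows with $n$. Its term of order $h$ carries a factor $1/h!$ in the variance, which offsets the Poisson probability, roughly $1/h!$, of having enough measurements to compute it.

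Section 2 describes the model. Section 3 introduces the operators and a score for the directional order. Section 4 constructs the estimators, Section 5 states the main theorems, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2 | MODEL

We start with an example of how a random number of measurements can help. We then specify the function spaces, the sampling scheme and the SEM.

**Example 1** Let a curve $X$ be measured without error at $N$ independent uniform times $T_l\in[0,1]$, where $N$ is Poisson with mean one. Then

$$E\Big[\prod_{l=1}^N\{1-\gamma X(T_l)^2\}\,\Big|\,X\Big]=\exp\Big\{-\gamma\int_0^1X(t)^2dt\Big\}.$$

One measurement on average therefore gives an unbiased estimate of a radial basis function of the whole curve.

This is the Poisson estimator discussed by Beskos et al. (2006). It does not solve our problem. Measurement errors bias it, its variance is infinite for Gaussian curves, and it estimates one number rather than an element of an RKHS.

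Let $e_1=1$ and $e_j(t)=\sqrt2\cos\{(j-1)\pi t\}$ for $j\ge2$. For $x=\sum_jx_je_j$, with scalar or vector coefficients, put $\|x\|_u^2=\sum_jj^{2u}|x_j|^2$. Fix $s\ge1$ and $0\le r<s$. The first-layer space is $\mathcal H=\{x:\|x\|_r<\infty\}$. It equals $L^2[0,1]$ when $r=0$ and is an RKHS when $r>1/2$. The second-layer space $\mathcal K$ is the RKHS of

$$\kappa(x,y)=\exp(-\gamma\|x-y\|_r^2),\qquad \gamma>0,$$

with feature map $\Phi(x)=\kappa(\cdot,x)$.

Let $X=(X_1,\dots,X_p)$ be a vector of random functions. We observe $n$ independent copies of

$$N,\qquad (T_l,Y_l)_{l=1}^N,\qquad Y_l=X(T_l)+\xi_l\in\mathbb R^p .$$

**Assumption 1** Given $X$, the pairs $(T_l,\xi_l)$, $l\ge1$, are i.i.d., and $T_l$ is uniform on $[0,1]$. For a constant $R$ and every $i$,

$$E\exp(\|X_i\|_s^2/R^2)\le2,\qquad E(\xi_{li}\mid X,T_l)=0,\qquad E\{\exp(\xi_{li}^2/R^2)\mid X,T_l\}\le2 .$$

The law of the curves is otherwise arbitrary. The law of the errors is unknown and may depend on the curves, so heteroscedastic and binary measurements are included.

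**Assumption 2** The count $N$ is independent of $X$ and $(T_l,\xi_l)_{l\ge1}$. There are an integer $m\ge1$, a bound $M\in\{m,m+1,\dots,\infty\}$ and a constant $\lambda\in(0,1]$ such that

$$N\le M,\qquad EN\le m/\lambda,\qquad P(N\ge m)\ge\lambda,\qquad P(N\ge k)\ge\lambda^k/k!\quad(1\le k\le M).$$

Here $m$ is the typical count, and up to the cap $M$ the tail of $N$ is no lighter than a Poisson tail. Both $m$ and $M$ may depend on $n$. A fixed count has $M=m$. A Poisson or negative binomial count with a fixed law has $m=1$ and $M=\infty$, and then the last term of (1) is zero.

Let $\mathtt G$ be a DAG on $\{1,\dots,p\}$, with parent sets $\mathtt{pa}(i)$. Let $\mathtt{nd}(i)$ be the set of non-descendants of $i$, excluding $i$. To allow intercepts we add a function $X_0\equiv0$, measured without error.

**Definition 1** The vector $X$ follows a functional SEM with respect to $\mathtt G$ if

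$$X_i=f_i+\varepsilon_i,\qquad f_i=\sum_{j\in\mathtt{pa}(i)\cup\{0\}}B_{ij}\Phi(X_j),\qquad i=1,\dots,p .$$

The operators $B_{ij}:\mathcal K\to\mathcal H$ are non-zero for $j\in\mathtt{pa}(i)$ and satisfy $\sum_j\|B_{ij}\|_{\rm HS}\le\beta$ for a known $\beta$. The $\varepsilon_i$ are independent centred Gaussian elements of $\mathcal H$ with injective covariance operators $\Gamma_{\varepsilon_i}$.

This is the model of Lee and Li (2022) with their radial basis kernel and non-degenerate errors. Theorems 1 and 2 do not assume it.

## 3 | COVARIANCE OPERATORS AND ORDER DETERMINATION

We first identify the property of the operators that makes them estimable. We then show how they determine the graph.

### 3.1 | Operators and regular maps

Write $(u\otimes v)w=\langle v,w\rangle u$. The quantities of interest are

$$\mu_i=E\Phi(X_i),\quad \Gamma_{ij}=E(X_i\otimes X_j),\quad \Lambda_{ij}=E\{\Phi(X_i)\otimes X_j\},\quad \Sigma_{ij}=E\{\Phi(X_i)\otimes\Phi(X_j)\}.$$

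The last three are the covariance operators of Lee and Li (2022). The embedding $\mu_i$ determines the law of $X_i$ (Wynne & Duncan, 2022), and the distance between two embeddings is the maximum mean discrepancy. With $\Psi(x)=(x,\Phi(x))$, the three operators are blocks of

$$\Omega_{ij}=E\{\Psi(X_i)\otimes\Psi(X_j)\},\qquad 0\le i,j\le p,$$

and $\mu_i=\Sigma_{i0}\Phi(0)$.

**Definition 2** A map $F$ from $\mathcal H^d$ to a separable Hilbert space is *regular*, with constant $a$, if it is infinitely Fréchet differentiable and

$$\|F^{(h)}(x)[v_1,\dots,v_h]\|\le a^{h+1}\sqrt{h!}\,(1+\|x\|_r)^2\prod_{k=1}^h\|v_k\|_r\qquad\text{for all }h\ge0 .$$

**Lemma 1** *The map $\Phi$ is regular. So is $(x,y)\mapsto\Psi(x)\otimes\Psi(y)$, with values in the Hilbert–Schmidt operators.*

It therefore suffices to estimate $EF(X)$, where $F$ is a regular map of a fixed number $d$ of the functions.

### 3.2 | A score for the directional order

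We want a score that is Lipschitz in the operators, so we avoid inverses and logarithms of eigenvalues. Fix a node $i$ and a set $\mathtt A$ of other nodes. Let $\mathcal F_{\mathtt A}$ consist of the sums $f=\sum_{k\in\mathtt A\cup\{0\}}B_k\Phi(X_k)$ with $\sum_k\|B_k\|_{\rm HS}\le\beta$. For $z\in\mathcal H$ define

$$\begin{aligned}O_j(f)&=E\{(X_i-f)\otimes\Phi(X_j)\},\\ H_f(z)&=E\{(X_i-f)\kappa(z,X_i)\}+2\gamma\,E\{(X_i-f)\otimes X_i\}\,E\{(X_i-z)\kappa(z,X_i)\}.\end{aligned}$$

The first quantity checks the normal equations of the regression. The second checks Stein's identity for a Gaussian residual, in the manner of a kernel Stein discrepancy (Chwialkowski et al., 2016). Both are functions of the pairwise operators:

$$\begin{aligned}O_j(f)&=\Lambda_{ji}^*-\sum_kB_k\Sigma_{kj},\\ H_f(z)&=O_i(f)\Phi(z)+2\gamma\Big(\Gamma_{ii}-\sum_kB_k\Lambda_{ki}\Big)\{\Lambda_{ii}^*\Phi(z)-\langle\mu_i,\Phi(z)\rangle z\}.\end{aligned}\tag{2}$$

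Fix a probability measure $\nu$ on $\mathcal H$ with full support and a finite second moment. The score is

$$S_i(\mathtt A)=\min_{f\in\mathcal F_{\mathtt A}}\Big[\max_{j\in\mathtt A\cup\{0\}}\|O_j(f)\|_{\rm HS}+\Big\{\int\|H_f(z)\|_r^2\,\nu(dz)\Big\}^{1/2}\Big].\tag{3}$$

The minimum is attained, since the objective is convex and continuous in $(B_k)$ on a closed, bounded, convex subset of a Hilbert space.

**Proposition 1** *Under Definition 1, if $\mathtt A\subseteq\mathtt{nd}(i)$, then $S_i(\mathtt A)=0$ if and only if $\mathtt{pa}(i)\subseteq\mathtt A$.*

That nonlinearity identifies the direction under Gaussian errors goes back to Hoyer et al. (2009) and Peters et al. (2014). Proposition 1 gives this principle in the form we need. Unlike Theorem 1 of Lee and Li (2022), it does not require the functions to interact through finite-dimensional subspaces. It shows that the margin

$$\theta=\min\{S_i(\mathtt A):1\le i\le p,\ \mathtt A\subseteq\mathtt{nd}(i),\ \mathtt{pa}(i)\not\subseteq\mathtt A\}$$

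is positive in every model. For the empty graph we set $\theta=\infty$.

## 4 | ESTIMATION

We first estimate $EF(X)$ for a regular map $F$, and then the graph.

### 4.1 | Estimating the operators

Let $L_n$ be the smallest positive integer with $(L_n!)^{(s-r)/s}\ge n$, so that $L_n=O(\log n/\log\log n)$. Set

$$L=\min(M,L_n),\qquad q=\lceil L/\log(eL)\rceil,\qquad K=L-q,\qquad g=\max(1,\lfloor m/L\rfloor),$$

$$D=\lfloor L^{1/(2s)}\rfloor,\qquad J=\min\{(nm)^{1/(2s+1)},\,n^{1/(2s-2r)}\}.$$

Here $q$ is the size of a pilot sample, $K$ is the order of the expansion, and $g$ is a group size. Measurements are indexed in their i.i.d. order, so records sorted by time should first be shuffled.

**Step 1.** Call a subject *stratified* if each of the $q$ equal subintervals of $[0,1]$ contains one of $T_1,\dots,T_q$. For $0\le h\le K$, call it *usable at order $h$* if it is stratified and $N\ge q+hg$.

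**Step 2.** For such a subject, let $\tilde X$ be the step function equal to $Y_l$ on the subinterval containing $T_l$, $l\le q$. The pilot $Z$ is the projection of $\tilde X$ onto $e_1,\dots,e_D$.

**Step 3.** Divide the next $hg$ measurements into $h$ groups of size $g$. For group $k$ and an integer $b\ge0$, put

$$W_{k,b}=\frac1g\sum_{l\in\text{group }k}\{Y_l-Z(T_l)\}\sum_{2^b\le j<2^{b+1}}e_j(T_l)\,e_j .$$

**Step 4.** Let $I_h=\{\mathbf b\in\mathbb Z_{\ge0}^h:2^{|\mathbf b|}\le J\}$, where $|\mathbf b|=b_1+\dots+b_h$. Put $U_0=F(Z)$ and

$$U_h=\frac1{h!}\sum_{\mathbf b\in I_h}F^{(h)}(Z)[W_{1,b_1},\dots,W_{h,b_h}].$$

**Step 5.** Let $\bar U_h$ be the average of $U_h$ over the subjects usable at order $h$, or zero if there are none. The estimator is $\widehat F_n=\sum_{h=0}^K\bar U_h$.

The pilot is deliberately coarse. Its purpose is to remove large values of an unbounded curve, which would otherwise dominate the high-order terms. The set $I_h$ bounds the product of the $h$ frequencies, so an $h$-fold interaction costs about as much as a one-dimensional smoothing problem.

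### 4.2 | Estimating the graph

Split the subjects into $k_*=\lceil8\log\{n(p+1)^2\}\rceil$ blocks of size $n_*=\lfloor n/k_*\rfloor$. Estimate each $\Omega_{ij}$ in every block by Section 4.1. Following Hsu and Sabato (2016), retain the block estimate at the centre of the smallest ball that contains more than half of the block estimates. Substituting into (2) and (3) gives $\widehat S_i(\mathtt A)$.

Starting from $\mathtt A=\emptyset$, repeatedly append a node $i\notin\mathtt A$ that minimizes $\widehat S_i(\mathtt A)$. Let $\mathtt A_i$ be the set of nodes placed before $i$, and let $\widehat f_i$ attain $\widehat S_i(\mathtt A_i)$. Given a threshold $\tau$, declare $j\to i$ when $j\in\mathtt A_i$ and $\widehat S_i(\mathtt A_i\setminus\{j\})>\tau$. This defines $\widehat{\mathtt G}$ through $p^2$ convex programs, with no search over permutations.

## 5 | THEORY

We give the upper bound, the matching lower bound, and the consequences for the SEM. No constant depends on $n$, $m$, $M$ or $p$.

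### 5.1 | Upper bound

**Theorem 1** *Suppose Assumptions 1 and 2 hold, and let $F$ be a regular map of $d$ of the functions, with constant $a$. For every $\eta>0$ there is $C=C(\eta,s,r,R,\lambda,a,d)$ such that*

$$\{E\|\widehat F_n-EF(X)\|^2\}^{1/2}\le Cn^\eta\delta_n .$$

By Lemma 1, this covers $\mu_i$ in the norm of $\mathcal K$, and $\Gamma_{ij}$, $\Lambda_{ij}$ and $\Sigma_{ij}$ in Hilbert–Schmidt norm. In particular, under a Poisson design, thresholding the distance between two estimated embeddings gives a consistent test of equality of the entire laws.

### 5.2 | Lower bounds and phase transitions

**Theorem 2** *Let $p=1$, and fix any law of $N$ satisfying Assumption 2. For every $\eta>0$ there is $c=c(\eta,s,r,R,\lambda,\gamma)>0$ such that*

$$\inf_{\widehat\mu}\ \sup\ \{E\|\widehat\mu-\mu_1\|_{\mathcal K}^2\}^{1/2}\ge cn^{-\eta}\delta_n ,$$

*where the supremum is over all models satisfying Assumption 1.*

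Taking $X_2=0$ gives $\Sigma_{12}=\mu_1\otimes\Phi(0)$, so the same bound holds for this operator. Together, the two theorems give the following rates, up to factors $n^{o(1)}$. We write $\ell_n=\log n/\log\log n$, $c_*=2s/(2s+1)$ and $m_*=n^{(2r+1)/(2s-2r)}$.

| Measurements per curve | Minimax rate |
|---|---|
| Exactly $m\sim c\,\ell_n$, with $0<c\le c_*$ | $n^{-c(s-r)/(2s)}$ |
| Exactly $m$, with $c_*\ell_n\le m\le m_*$ | $(nm)^{-(s-r)/(2s+1)}$ |
| Exactly $m\ge m_*$ | $n^{-1/2}$ |
| Poisson, with any fixed mean | $n^{-(s-r)/(2s+1)}$ |

For comparison, the usual bound after smoothing each curve is $n^{-1/2}+m^{-(s-r)/(2s+1)}$. It reaches the parametric rate at $m=nm_*$, which is $n$ times the count in the table.

The proof of the factorial term in Theorem 2 uses binary measurements. The order $\ell_n$ of the transition does not depend on that choice.

**Proposition 2** *For each finite $M$ there are two laws of a curve, both satisfying Assumption 1, that have the same $M$-dimensional distributions and embeddings at distance at least $e^{-CM}(M!)^{-s-1/2}$.*

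Hence, even with exact measurements or with independent Gaussian errors, bounded counts rule out consistency over this class, and $M=o(\ell_n)$ rules out every polynomial rate.

### 5.3 | Order, graph and regression consistency

**Theorem 3** *Suppose $X$ follows Definition 1 and Assumptions 1 and 2 hold. Fix $\eta>0$ and set $\tau=n_*^\eta\delta_{n_*}$. There is $n_0=n_0(\eta,s,r,R,\lambda,\gamma,\beta,\nu)$ such that, if $n_*\ge n_0$ and $\tau\le\min(1,\theta/2)$, then with probability at least $1-1/n$:*

*(a) the estimated order is a true directional order;*

*(b) $\widehat{\mathtt G}=\mathtt G$;*

*(c) $\max_iE\|\widehat f_i-f_i\|_r^2\le2\beta\tau$, where the expectation is over a new copy of $X$.*

Under a Poisson design, $\tau$ has order $\{\log(np)/n\}^{(s-r)/(2s+1)-\eta}$. Every fixed model is therefore recovered consistently, and $\log p=o(n)$ suffices when $\theta$ is bounded below. No eigengap or irrepresentable condition is needed.

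The proof of (c) also applies outside the SEM. If $E(X_i\mid X_{\mathtt A})\in\mathcal F_{\mathtt A}$, minimizing the estimated first term of (3) gives the same bound, without Gaussian errors. Nonlinear additive function-on-function regression thus has a polynomial rate when both response and predictors are sparsely observed under a Poisson design.

## 6 | DISCUSSIONS

The rate (1) has a consequence for study design. Measuring every subject three times leaves the nonlinear operators unidentified. Spending the same expected budget on Poisson counts with mean three gives the exponent of mean estimation. In the Poisson sample the largest observed count is only about $\log n/\log\log n$, so the gain does not come from a subset of densely observed curves.

The results have several limits. They determine exponents only: the factor $n^{o(1)}$ in our proof is large, and we make no claim about performance in moderate samples. The estimator uses $s$, $m$ and $M$, and it requires uniform measurement times that are independent of the curves. Finally, the lower bounds concern the law and the operators. We have not shown that the margin condition or the regression rate in Theorem 3 is optimal, or that bounded counts prevent recovery of the graph itself.

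## APPENDIX: PROOFS

### A.1 | Proof of Lemma 1

Let $\mathcal G$ be a centred Gaussian process on $\mathcal H$ with $E\mathcal G(x)\mathcal G(y)=2\gamma\langle x,y\rangle_r$. It is linear in $x$, and $Ee^{\mathrm i\mathcal G(x)-\mathrm i\mathcal G(y)}=\kappa(x,y)$. Hence

$$\Phi(x)\longmapsto e^{\mathrm i\mathcal G(x)}\tag{4}$$

extends to a real-linear isometry of $\mathcal K$ into a complex $L^2$ space.

The inequality $|e^{\mathrm it}-1-\mathrm it|\le t^2/2$ shows by induction that the $h$th Fréchet derivative of the right side is $\mathrm i^h\mathcal G(v_1)\cdots\mathcal G(v_h)e^{\mathrm i\mathcal G(x)}$. By Hölder's inequality, its squared norm is at most

$$(2\gamma)^h(2h-1)!!\prod_k\|v_k\|_r^2\le(4\gamma)^hh!\prod_k\|v_k\|_r^2 .$$

Thus $\Phi$ is regular, and $\|\Psi^{(h)}(x)\|\le a^{h+1}\sqrt{h!}\,(1+\|x\|_r)$ for some $a$. The claim for the tensor product follows from Leibniz's rule and $\sum_k\binom hk\sqrt{k!(h-k)!}\le2^h\sqrt{h!}$. ∎

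### A.2 | Proof of Proposition 1

For $f\in\mathcal F_{\mathtt A}$, put $\varphi=f_i-f$, $\Xi=E(\varphi\otimes f_i)$ and $u(z)=E\{(X_i-z)\kappa(z,X_i)\}$. The error $\varepsilon_i$ is independent of the non-descendants of $i$. Gaussian integration by parts, conditionally on them, gives

$$E\{\varepsilon_i\kappa(z,X_i)\}=-2\gamma\Gamma_{\varepsilon_i}u(z).\tag{5}$$

Also $E\{(X_i-f)\otimes X_i\}=\Gamma_{\varepsilon_i}+\Xi$. Therefore, for $j\in\mathtt A\cup\{0\}$,

$$O_j(f)=E\{\varphi\otimes\Phi(X_j)\},\qquad H_f(z)=E\{\varphi\,\kappa(z,X_i)\}+2\gamma\,\Xi u(z).\tag{6}$$

If $\mathtt{pa}(i)\subseteq\mathtt A$, the choice $f=f_i$ makes both vanish.

Conversely, let $f$ attain $S_i(\mathtt A)=0$. Since $H_f$ is continuous and $\nu$ has full support, $H_f\equiv0$. Let $E_z$ denote expectation with the weight $\kappa(z,X_i)/E\kappa(z,X_i)$. By (5),

$$(I+2\gamma\Gamma_{\varepsilon_i})u(z)=E\kappa(z,X_i)\,(E_zf_i-z).$$

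Substituting in (6), we obtain

$$2\gamma\,\Xi(I+2\gamma\Gamma_{\varepsilon_i})^{-1}(z-E_zf_i)=E_z\varphi\qquad\text{for all }z .$$

Now $\|f_i\|_r\le\beta$ and $\|\varphi\|_r\le2\beta$. So the linear map $\Xi(I+2\gamma\Gamma_{\varepsilon_i})^{-1}$ has bounded range, which forces $\Xi=0$. Taking the trace gives $E\langle\varphi,f_i\rangle_r=0$. Moreover $E\langle\varphi,f\rangle_r=\sum_j\langle O_j(f),B_j\rangle_{\rm HS}=0$. Hence $\varphi=0$ almost surely.

The errors have full support in $\mathcal H^p$, and $X$ is their image under a homeomorphism. So $\varphi$, as a continuous function of $(x_1,\dots,x_p)$, vanishes everywhere. If $j\in\mathtt{pa}(i)\setminus\mathtt A$, varying $x_j$ alone shows that $B_{ij}\Phi(x_j)$ is constant. The constant is zero, because $\Phi(x)\to0$ weakly as $\|x\|_r\to\infty$. The span of the $\Phi(x)$ is dense, so $B_{ij}=0$, a contradiction. ∎

### A.3 | Proof of Theorem 1

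By convexity, the $d$ selected coordinates satisfy the bounds of Assumption 1 with Euclidean norms and with $dR^2$ in place of $R^2$. We rename this constant $R^2$ and drop the other coordinates from the notation. Conditioning on $X$ still refers to all $p$ functions.

Fix $0<\eta<s-r$ and put $\ell=\log(eL)$. Write $x\lesssim y$ if $x\le(C\ell)^{CL}y$, where $C$ depends only on the parameters listed in the theorem. Since $L\le L_n=O(\log n/\log\log n)$, the suppressed factor is $n^{o(1)}$ uniformly in $m$ and $M$. We use the elementary bounds

$$L^h\le e^Lh!,\qquad L^q\le e^{2L},\qquad q\ge L/\ell\ge\sqrt L/2,\qquad \sum_{\mathbf b\in\mathbb Z_{\ge0}^h}2^{-\eta|\mathbf b|}\lesssim1\quad(h\le L).\tag{7}$$

The last one gives $|I_h|\lesssim J^\eta$.

Regard $U_h$ as defined from the infinite sequence $(T_l,Y_l)_{l\ge1}$. Let $E^*$ be expectation conditional on stratification. This event involves only $T_1,\dots,T_q$, so it leaves the law of $X$ unchanged. Let $E'$ be expectation conditional on $X$ and the first $q$ measurements.

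*Part 1: the pilot.* Put

$$\Delta=X-Z,\qquad V^2=q^{-1}\sum_{l\le q}|\xi_l|^2,\qquad \rho=8L^{-1/2}\|X\|_s+V .$$

Since $s\ge1$, the derivative of $X$ has $L^2$ norm at most $\pi\|X\|_s$. The Cauchy–Schwarz inequality on each subinterval gives $\|X-\tilde X\|_0\le\pi\|X\|_s/q+V$. Separating the frequencies above $D$ from the rest, and using (7), we find

$$\|\Delta\|_u\le(D+1)^{u-s}\|X\|_s+D^u\|X-\tilde X\|_0\le L^{u/(2s)}\rho,\qquad0\le u\le s.\tag{8}$$

Next, $E^*\exp(qV^2/R^2)\le2^q$. The inequality $t^k\le k!e^t$ with $k=2L$ yields

$$E^*V^{4L}\le2^q(2\ell R^2)^{2L},\qquad E^*(\|X\|_s^2/L)^{2L}\le2(2R^2)^{2L}.$$

Hence

$$E^*(1+\rho)^{4L}\lesssim1.\tag{9}$$

Every power of $1+\rho$ below has exponent at most $4L$.

On the segment from $Z$ to $X$, (8) gives $1+\|x\|_r\le2\sqrt L(1+\rho)$. So on this segment

$$\|F^{(h)}(x)\|/h!\lesssim(1+\rho)^2/\sqrt{h!},\qquad h\le L.\tag{10}$$

*Part 2: the Taylor remainder.* Let $\mathcal T_h=F^{(h)}(Z)[\Delta,\dots,\Delta]/h!$. Since $K+1\le L$, Taylor's theorem with (8)–(10) gives

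$$E^*\Big\|F(X)-\sum_{h=0}^K\mathcal T_h\Big\|\lesssim\frac{L^{Lr/(2s)}}{\sqrt{(K+1)!}}\lesssim(L!)^{-(s-r)/(2s)}.\tag{11}$$

The second step uses $L^L\le e^LL!$ and $L!\le L^qK!$.

*Part 3: the truncation bias.* Let $Q_b$ project onto the frequencies $2^b\le j<2^{b+1}$. Under $E'$ the groups are independent and $E'W_{k,b}=Q_b\Delta$. By multilinearity,

$$\mathcal T_h-E'U_h=\frac1{h!}\sum_{\mathbf b\notin I_h}F^{(h)}(Z)[Q_{b_1}\Delta,\dots,Q_{b_h}\Delta].$$

By (8), $\|Q_b\Delta\|_r\le2^{-b(s-r)}\sqrt L\,\rho$, so the series converges absolutely. From (7), (9) and (10),

$$\|E^*\mathcal T_h-E^*U_h\|\lesssim\Big(\frac{L^h}{h!}\Big)^{1/2}\sum_{2^{|\mathbf b|}>J}2^{-(s-r)|\mathbf b|}\lesssim J^{-(s-r)+\eta}.\tag{12}$$

*Part 4: the second moments.* A subject is usable at order $h$ with probability

$$\alpha_h=(q!/q^q)\,P(N\ge q+hg)\ge e^{-q}P(N\ge q+hg).$$

We claim that

$$E^*\|U_h\|^2/\alpha_h\lesssim J^{2\eta}(1+J^{2r+1}/m).\tag{13}$$

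For $l>q$ we have $E'|Y_l-Z(T_l)|^2\le\rho^2+R^2$ by (8). As $|e_j|\le\sqrt2$, each of the $g$ terms averaged in $W_{k,b}$ has conditional second moment at most $C(1+\rho)^22^{b(2r+1)}$ in the norm $\|\cdot\|_r$.

Suppose first that $g=1$, so that $m<2L$. For $\mathbf b\in I_h$ we have $\prod_k2^{b_k(2r+1)}\le J^{2r+1}$. Conditional independence, Minkowski's inequality, (9) and (10) give

$$E^*\|U_h\|^2\lesssim|I_h|^2J^{2r+1}/h!.$$

Since $q+h\le L\le M$, Assumption 2 gives

$$\alpha_h\ge\frac{e^{-q}\lambda^{q+h}}{(q+h)!}\ge\frac{(\lambda/e)^L}{L^qh!},$$

so $1/\alpha_h\lesssim h!$. The factorials cancel, and (13) follows because $m\lesssim1$.

Suppose next that $g\ge2$. Then $q+hg\le Lg\le m$, so $\alpha_h\ge\lambda e^{-q}$. Adding the squared mean and the variance,

$$E'\|W_{k,b}\|_r^2\le CL(1+\rho)^2\{1+2^{b(2r+1)}/g\}.$$

For $\mathbf b\in I_h$, expanding the product shows that

$$\prod_k\{1+2^{b_k(2r+1)}/g\}\le2^h(1+J^{2r+1}/g).$$

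As before, $E^*\|U_h\|^2\lesssim|I_h|^2(L^h/h!)(1+J^{2r+1}/g)$. Now (13) follows from (7) and $g\ge m/(2L)$.

*Part 5: averaging.* The number $n_h$ of usable subjects is binomial$(n,\alpha_h)$. The counts are independent of the measurements. So, given the set of usable subjects, their values $U_h$ are i.i.d. with the law under $E^*$. Including the case $n_h=0$,

$$E\|\bar U_h-E^*U_h\|^2\le E^*\|U_h\|^2\;E\frac2{n_h+1}\le\frac{2E^*\|U_h\|^2}{n\alpha_h}.$$

Combine this with (11)–(13) and $E^*F(X)=EF(X)$, and sum over the at most $L$ values of $h$:

$$\{E\|\widehat F_n-EF(X)\|^2\}^{1/2}\lesssim J^\eta\Big\{(L!)^{-\frac{s-r}{2s}}+J^{-(s-r)}+n^{-1/2}+\Big(\frac{J^{2r+1}}{nm}\Big)^{1/2}\Big\}.$$

By the choice of $L$ and $J$, each term in braces is at most $\delta_n$. Since $J\le n^{1/(2s-2r)}$ and $\eta$ can be arbitrarily small, the theorem follows. ∎

### A.4 | Proof of Theorem 2

It suffices to treat the three terms of (1) separately. We write $X$ for $X_1$.

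*First term.* Let $X=Re_1/2$ with probability $1/2\pm1/(8\sqrt n)$ and $X=0$ otherwise, with no measurement error. The two embeddings are at distance $cn^{-1/2}$. The Kullback–Leibler divergence between the two samples is bounded, even if the curves are fully observed. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) gives the claim.

*Second term.* Let $k=8\lceil(nm)^{1/(2s+1)}\rceil$, and take independent $N(0,R^2/4)$ errors. Consider the non-random curves

$$x_\omega=c_0k^{-s-1/2}\sum_{j=1}^k\omega_je_{k+j},\qquad\omega\in\{0,1\}^k .$$

Since $\|x_\omega\|_s\le2^sc_0$, Assumption 1 holds for small $c_0$. By the Varshamov–Gilbert lemma, there are at least $2^{k/8}$ vectors $\omega$ at Hamming distance at least $k/8$ from each other and from zero. Because $\|\Phi(x)-\Phi(y)\|^2=2-2e^{-\gamma\|x-y\|_r^2}$, their embeddings are separated by $ck^{-(s-r)}$.

The divergence of the sample under $x_\omega$ from the sample under zero is

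$$2n\,EN\,\|x_\omega\|_0^2/R^2\le2c_0^2k/(\lambda R^2).$$

For small $c_0$ this is below one sixteenth of the logarithm of the number of alternatives. By Fano's inequality (Tsybakov, 2009, Theorem 2.5), every estimator then errs by half the separation, under some alternative, with probability bounded below.

*Third term.* If $M>L_n$, this term is at most $n^{-1/2}$, so assume $M\le L_n$. We match moments, as is done for binomial mixtures (Tian et al., 2017). Put

$$k=M+1,\qquad j_0=\lceil k^{1/(2s)}\rceil,\qquad w=\exp(-j_0^{2s}/16)\ge e^{-Ck}.$$

Let $X=(R/4)\zeta e_{j_0}$ with probability $w$, where $\zeta\in[0,1]$ is random, and let $X=0$ otherwise. Given $X$ and $T_l$, let $Y_l$ take the values $\pm\sqrt2R/4$ with mean $X(T_l)$. Then $E\exp(\|X\|_s^2/R^2)\le2$ and $\xi_l^2\le R^2/2$, so Assumption 1 holds.

Let $k\zeta$ be binomial$(k,1/2)$, conditioned to be even in one model and odd in the other. The difference of the two laws of $\zeta$ puts mass $2^{1-k}(-1)^j\binom kj$ at $j/k$, so it annihilates polynomials of degree at most $M$. Given $N\le M$ and the times, the probability of any pattern of measurements is such a polynomial in $\zeta$. The data therefore have the same law in both models.

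By (4), the two embeddings satisfy

$$\|\mu-\mu'\|^2=4w^2E\sin^{2k}\{v\chi/(2k)\},\qquad v^2=2\gamma(R/4)^2j_0^{2r}\asymp k^{r/s},$$

where $\chi$ is standard normal. Choose a constant $c_1>0$ with $c_1v\le\sqrt k$ for all $k$. The event $c_1\sqrt k\le\chi\le2c_1\sqrt k$ has probability at least $e^{-Ck}$. On it, the argument of the sine is at most one, and the sine is at least $c_1v/(4\sqrt k)$. Thus

$$\|\mu-\mu'\|^2\ge e^{-Ck}k^{-k(s-r)/s}\ge e^{-C'M}(M!)^{-(s-r)/s}.$$

Every estimator has root mean squared error at least $\|\mu-\mu'\|/2$ in one of the two models. Finally, $e^{C'M}\le e^{C'L_n}=n^{o(1)}$. ∎

### A.5 | Proof of Proposition 2

Let $k=M+1$, and fix a non-zero smooth function $\psi$ with compact support in $(0,1)$. Put $\psi_j(t)=c_0k^{-s}\psi(kt-j+1)$ and $X=\sum_{j\le k}\omega_j\psi_j$, with $\omega\in\{0,1\}^k$. Integration by parts gives $\|X\|_u\le C_uc_0k^{u-s}$ for integers $u\ge0$. Hölder's inequality then gives $\|X\|_s\le Cc_0$, so Assumption 1 holds for small $c_0$.

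Let $\omega$ be uniform subject to an even sum in one model, and an odd sum in the other. Any $M$ times miss the support of some $\psi_j$, and any $k-1$ coordinates of $\omega$ are independent and fair in both models. So the $M$-dimensional distributions agree. By (4),

$$\|\mu-\mu'\|^2=4E\prod_{j=1}^k\frac{1-\cos\mathcal G(\psi_j)}2 .$$

The $\psi_j$ are orthogonal in $L^2$, and $\|\cdot\|_r\ge\|\cdot\|_0$. Hence $(\mathcal G(\psi_j))_j$ has the law of a Gaussian vector plus independent $N(0,v^2)$ variables, where $v^2=2\gamma\|\psi_1\|_0^2\asymp k^{-2s-1}$. Integrating out those variables bounds each factor below by $(1-e^{-v^2/2})/2\ge ck^{-2s-1}$. The claim follows from $k^k\le e^{CM}M!$. ∎

### A.6 | Proof of Theorem 3

By Lemma 1 and Theorem 1, each block estimate of $\Omega_{ij}$ has root mean squared error at most $\epsilon=Cn_*^{\eta/2}\delta_{n_*}=Cn_*^{-\eta/2}\tau$. It lies within $2\epsilon$ of $\Omega_{ij}$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the block estimates do so, except with probability $e^{-k_*/8}$. In that case the selected ball has radius at most $4\epsilon$ and contains one of them. A union bound shows that, with probability at least $1-1/n$, all selected estimates have error at most $6\epsilon$. We work on this event.

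In (2) we have $\|\Phi(z)\|=1$, $\sum_k\|B_k\|_{\rm HS}\le\beta$ and $E\|X_i\|_r^2\le R^2$. For $\epsilon\le1$, substitution therefore changes $O_j(f)$ by at most $C\epsilon$ and $H_f(z)$ by at most $C\epsilon(1+\|z\|_r)$. If $n_0$ is large enough, the objective in (3) changes by at most $\tau/2$, uniformly in $i$, $\mathtt A$ and $f$. By Proposition 1, for $\mathtt A\subseteq\mathtt{nd}(i)$,

$$\widehat S_i(\mathtt A)\le\tau/2\ \text{ if }\mathtt{pa}(i)\subseteq\mathtt A,\qquad\widehat S_i(\mathtt A)\ge3\tau/2\ \text{ otherwise.}\tag{14}$$

Suppose the current set $\mathtt A$ contains the parents of all its members. Then $\mathtt A\subseteq\mathtt{nd}(i)$ for every $i\notin\mathtt A$, and at least one such $i$ has $\mathtt{pa}(i)\subseteq\mathtt A$. By (14), the algorithm appends a node of this kind. Induction proves (a). Applying (14) to $\mathtt A_i\setminus\{j\}$ proves (b).

For (c), the estimated objective at $\widehat f_i$ is at most $\tau/2$, so the true objective there is at most $\tau$. Let $\widehat B_j$ be the coefficients of $\widehat f_i$, and set $B_{ij}=0$ for $j\notin\mathtt{pa}(i)\cup\{0\}$. By (6),

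$$E\|f_i-\widehat f_i\|_r^2=\sum_{j\in\mathtt A_i\cup\{0\}}\langle O_j(\widehat f_i),B_{ij}-\widehat B_j\rangle_{\rm HS}\le2\beta\tau .\qquad∎$$
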